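# Worst-Case Growth under Optional Stopping: Sufficient Monotone Likelihood Ratios are Not Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-sided z-, t- and $\chi^2$-tests, the likelihood ratio at the minimal effect size is growth-rate optimal in the worst case (GROW) at each fixed sample size. Grünwald and Koolen proved that it is a test supermartingale, and stated that it is also GROW at every stopping time. We show that it is not, and that no other invariant e-process is. For the t-test there are two-stage designs whose optimal worst-case growth $G$ is arbitrarily large, while that of the likelihood ratio stays bounded. The obstruction is general. For i.i.d. data with finite divergence, a separated alternative and an ancillary randomiser, competing with the GROW value at all stopping times is equivalent to competing with the optimal growth under every single alternative. We then give a sharp criterion for the loss that must be accepted, for fixed hypotheses and bounded invariant stopping times with at least three observations. The critical loss is $\ln G+(1+o(1))\ln\ln G$ for the t-test, $\frac12\ln G+(1+o(1))\ln\ln G$ for the z-test, and $\frac12\ln G+O(1)$ for the $\chi^2$-test against a larger variance.

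## 1. The Problem

Let the null $\mathcal H_0$ and the alternative $\mathcal H_1$ be sets of laws under which $Y_1,Y_2,\ldots$ are i.i.d. A group, possibly trivial, acts on all observations simultaneously, and $\mathcal F_n$ is the $\sigma$-field of invariant events determined by $Y^n=(Y_1,\ldots,Y_n)$. Let $\mathcal T$ be the set of bounded stopping times $\tau\ge3$ of $(\mathcal F_n)$. Throughout, "increasing" means nondecreasing.

Write $\mathcal E(\tau)$ for the set of *e-variables* at $\tau$: the $\mathcal F_\tau$-measurable $S\ge0$ with $\mathbf E_P[S]\le1$ for all $P\in\mathcal H_0$. An *e-process* is an adapted process $M$ with $M_\tau\in\mathcal E(\tau)$ for all $\tau\in\mathcal T$. Following Grünwald, de Heide and Koolen (2024), define
$$
g(S)=\inf_{Q\in\mathcal H_1}\mathbf E_Q[\ln S],\qquad
G(\tau)=\sup_{S\in\mathcal E(\tau)}g(S),\qquad
G_Q(\tau)=\sup_{S\in\mathcal E(\tau)}\mathbf E_Q[\ln S].
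$$
Then $0\le G(\tau)\le G_Q(\tau)$. The *loss* of $M$ at $\tau$ is $G(\tau)-g(M_\tau)$, and $M$ is *GROW at $\tau$* if this loss is zero. We make three assumptions.

- **(A1) Finite divergence.** For each $Q\in\mathcal H_1$ there is a $P\in\mathcal H_0$ for which the one-observation divergence $\mathrm{KL}(Q\|P)$ is finite.
- **(A2) Separation.** For some sample size $\ell$ there is an $R\in\mathcal E(\ell)$ with $g(R)>0$.
- **(A3) Ancillary randomiser.** Some $\mathcal F_3$-measurable $V$ is uniform on $[0,1]$ under all $Q\in\mathcal H_1$.

By (A1), the expected logarithms above are well defined in $[-\infty,\infty)$, and $G_Q(\tau)<\infty$. Assumption (A3) can always be arranged by appending an independent uniform variable to each observation.

**One-Sided Tests.** Our examples are the following four tests, where $\delta^+>0$. The coordinate $u\in[0,\infty)$ indexes the alternative. The last column is used in Section 2.

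| Test | Law of $Y_i$ | Group | Null | Alternative | $u$ | $d_k$ |
|---|---|---|---|---|---|---|
| z | $N(\delta,1)$ | trivial | $\delta\le0$ | $\delta\ge\delta^+$ | $\delta-\delta^+$ | $(k+1)^2$ |
| t | $N(\delta\sigma,\sigma^2)$ | positive scalings | $\delta\le0$ | $\delta\ge\delta^+$ | $\ln(\delta/\delta^+)$ | $k+1$ |
| upper $\chi^2$ | $N(\mu,\sigma^2)$ | translations | $\sigma\le\sigma_0$ | $\sigma\ge\sigma_+>\sigma_0$ | $\ln(\sigma/\sigma_+)$ | $e^{2k}$ |
| lower $\chi^2$ | $N(\mu,\sigma^2)$ | translations | $\sigma\ge\sigma_0$ | $\sigma\le\sigma_+<\sigma_0$ | $\ln(\sigma_+/\sigma)$ | $k+1$ |

On $\mathcal F_n$ the laws do not depend on the nuisance parameter. We write $Q_u$ and $\mathbf E_u$ for the alternative with coordinate $u$, and $P_\circ$ and $\mathbf E_\circ$ for the boundary of the null. Let $L^u_n=dQ_u/dP_\circ$ on $\mathcal F_n$. The likelihood ratio at the minimal effect size is $L^+:=L^0$. All four tests fall under the following result.

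**Proposition 1** (Grünwald and Koolen, 2026, Theorem 4). *Consider a one-parameter model of laws that are mutually absolutely continuous at each sample size and admit elementary conditional densities. Suppose that at each sample size it has a real sufficient statistic with monotone likelihood ratios (MLR). If $\theta\le\theta_0\le\theta_1$, then the likelihood ratio process of $\theta_1$ against $\theta_0$ is a test supermartingale under $\theta$.*

Changing the signs of the parameter and the statistic gives the same conclusion for $\theta\ge\theta_0\ge\theta_1$. So every $L^u$, and every mixture $\int L^u\,W(du)$, is a test supermartingale for $\mathcal H_0$. By Jensen's inequality, every $\mathcal F_\tau$-measurable $S\ge0$ with $\mathbf E_\circ[S]\le1$ satisfies
$$
\mathbf E_u[\ln S]\le D_u(\tau):=\mathbf E_u[\ln L^u_\tau],\tag{1}
$$
with equality only if $S=L_\tau^u$ almost surely. Hence $G_{Q_u}(\tau)=D_u(\tau)$: against a *single* alternative, one process is optimal at all stopping times.

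At a fixed time $n$, the MLR property makes $\mathbf E_u[\ln L^+_n]$ increasing in $u$. Therefore $g(L_n^+)=D_0(n)=G(n)$, as in Grünwald, de Heide and Koolen (2024) and Pérez-Ortiz et al. (2024). In particular (A2) holds with $R=L_3^+$. Assumption (A1) is clear. For (A3), the direction of the residual vector $(Y_i-\bar Y_3)_{i\le3}$ is invariant and uniform on a circle, so no external randomisation is needed.

Grünwald and Koolen (2026, Section 3) state, without a detailed proof, that $L^+$ is GROW at every stopping time. (We refer to the arXiv version throughout.) We ask: *is any e-process GROW at every stopping time, and if not, how close can one get?* Proposition 1 and the single-alternative optimality above are unaffected by our answer, and we use both.

**Example 1** (z-test). By Wald's identity,
$$
\mathbf E_u[\ln L^+_\tau]=\delta^+(\delta-\delta^+/2)\,\mathbf E_u[\tau].\tag{2}
$$
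Take $\delta^+=1/2$. Stop at time $4$ if $\bar Y_4>1$, and at time $100$ otherwise. At $\delta=1/2$, the right side of (2) is $\frac18(4+96\,\Phi(1))\approx10.6$. At $\delta=2$ it is only $\frac78(4+96\,\Phi(-2))\approx5.4$. A large effect ends the experiment early, so the smallest effect is no longer the worst case. By Proposition 8 below, $L^+$ is not GROW at this stopping time.

**The Difficulty.** The example leaves room for some other e-process to be GROW at all stopping times, at least up to a constant. Existing lower bounds do not rule this out.

Koolen and Grünwald (2022) show that log-optimal e-variables need not form an e-process, and Corenflos (2026) proves an iterated-logarithm price for this in a Gaussian problem. Their obstruction comes from the composite null. It is absent here, since the loss of $L^+$ is zero at every deterministic time. For the same reason, the asymptotic worst-case growth rates of Ram and Ramdas (2026) do not detect our loss.

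Pollak (1978) and Fellouris and Tartakovsky (2012) find a price of $\frac12\ln\ln(1/\alpha)$ nats for level-$\alpha$ tests that adapt to a compact interval of alternatives. Universal coding gives a price of $\frac12\ln n$ (Rissanen, 1984; Clarke and Barron, 1994). These results demand good performance relative to *each* alternative, whereas GROW asks only for the worst-case value. Kirichenko and Grünwald (2021) use adversarial stopping times to prove lower bounds, but for estimation.

Our main step is to show that, once all stopping times are allowed, the demand for the worst-case value is no weaker than the demand relative to each alternative.

## 2. The Solution

The first two results hold for every testing problem satisfying (A1)–(A3). The lemma says that a rare change of the stopping rule can raise the GROW value almost to the optimal growth under any chosen alternative. Under that alternative, no given e-process profits from the change.

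**Lemma 2.** *Assume (A1)–(A3). Let $\tau\in\mathcal T$, $Q\in\mathcal H_1$ and $\gamma<G_Q(\tau)$. There are $\tau_j\in\mathcal T$ with $\tau_j\ge\tau$ and $\sup_{Q'\in\mathcal H_1}Q'(\tau_j\ne\tau)\to0$ such that $G(\tau_j)\ge\gamma$ for all large $j$, while every e-process $M$ satisfies*
$$
\limsup_{j\to\infty}\mathbf E_Q[\ln M_{\tau_j}]\le\mathbf E_Q[\ln M_\tau].
$$

**Theorem 3.** *Assume (A1)–(A3). Let $\phi:[0,\infty)\to\mathbb R$ be continuous and increasing. For an e-process $M$ the following are equivalent:*

*(a) $g(M_\tau)\ge\phi(G(\tau))$ for all $\tau\in\mathcal T$;*

*(b) $\mathbf E_Q[\ln M_\tau]\ge\phi(G_Q(\tau))$ for all $\tau\in\mathcal T$ and all $Q\in\mathcal H_1$.*

Take $\phi(x)=x$ in any of the four tests. By the equality case of (1), statement (b) would force $M_3=L^u_3$ almost surely for every $u$, which is impossible. So **in these tests no e-process is GROW at all $\tau\in\mathcal T$.**

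To quantify the loss, call $r:[0,\infty)\to[0,\infty)$ *moderate* if it is increasing and 1-Lipschitz, and $r(2x)-r(x)$ is bounded. Call it *attainable* if there are an e-process $M$ and a constant $C$ with
$$
g(M_\tau)\ge G(\tau)-r(G(\tau))-C\qquad\text{for all }\tau\in\mathcal T.\tag{3}
$$

**Theorem 4.** *Fix one of the four tests, including its value of $\delta^+$ or of $(\sigma_0,\sigma_+)$. Let $r$ be moderate and put $s(y)=\sup_{x\ge y}\sqrt x\,e^{-r(x)}$. Then $r$ is attainable if and only if*

- *$\int_1^\infty e^{-r(x)}\,dx<\infty$, for the t-test and the lower $\chi^2$-test;*
- *$\int_1^\infty s(y)\,dy/y<\infty$, for the z-test;*
- *$s(1)<\infty$, for the upper $\chi^2$-test.*

*Every attainable moderate $r$ is attained by a test supermartingale $\int L^u\,W(du)$.*

Only large $x$ matter in these criteria. They give the following thresholds.

| Test | $r(x)$ for large $x$ | Attainable exactly when |
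|---|---|---|
| t, lower $\chi^2$ | $\ln x+a\ln\ln x$ | $a>1$ |
| z | $\frac12\ln x+\ln\ln x+a\ln\ln\ln x$ | $a>1$ |
| upper $\chi^2$ | $a\ln x$ | $a\ge\frac12$ |

So a suitable mixture secures $(1-o(1))G(\tau)$ as $G(\tau)\to\infty$. The process $L^+$ can do far worse.

**Example 2** (z-test, continued). Put $t=\mathbf E_u[\tau]$ and $x=D_u(\tau)=t\delta^2/2$, so that $3\le t\le2x/(\delta^+)^2$. Then (2) equals $\delta^+\sqrt{2xt}-t(\delta^+)^2/2$. For fixed $x$ this increases in $t$ on the stated range, and $t=3$ is attained by $\tau=3$. By Theorem 3,
$$
g(L^+_\tau)\ge\delta^+\sqrt{6G(\tau)}-\tfrac32(\delta^+)^2\qquad\text{for all }\tau\in\mathcal T,
$$
and no continuous increasing guarantee for $L^+$ is larger at any value $G\ge\frac32(\delta^+)^2$. Thus $L^+$ guarantees only the order $\sqrt G$.

For the t-test, $L^+$ guarantees only a constant. Neither this failure nor the lower bound for general e-processes needs the rare long runs used in Lemma 2. One interim look at the t-statistic $T_3$ is enough, and the maximal sample size can be proportional to $G$.

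**Theorem 5.** *In the t-test there are constants $k_0$ and $C$, depending only on $\delta^+$, and two-stage designs*
$$
\nu_k=\begin{cases}3&\text{if }T_3\ge t_k,\\3+N_k&\text{otherwise,}\end{cases}\qquad N_k\le Ck,\quad k\ge k_0,
$$
*with the following properties:*

*(i) $|G(\nu_k)-2k|\le C$;*

*(ii) $g(L^+_{\nu_k})\le\ln\big(2+6(\delta^+)^2\big)$;*

*(iii) every e-process $M$ satisfies $\sum_{k\ge k_0}\exp\big(g(M_{\nu_k})-G(\nu_k)\big)\le C$.*

By (iii), every e-process loses more than $\ln k+\ln\ln k$ at infinitely many of these designs. Theorem 5 is proved in Appendix B. We prove the other results here.

*Proof of Lemma 2.* Let $m$ be an integer with $\tau\le m$. Choose $S\in\mathcal E(\tau)$ with $\mathbf E_Q[\ln S]>\gamma$. Replacing $S$ by $\varepsilon+(1-\varepsilon)\min\{S,1/\varepsilon\}$ for small $\varepsilon$ preserves both properties. So we may assume that $|\ln S|\le b$ for some $b>0$. Put $\gamma'=\mathbf E_Q[\ln S]\in(\gamma,b]$.

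The variable $S$ is an invariant function of $Y^m$. Let $S^{(i)}$ be the same function of $Y_{im+1},\ldots,Y_{(i+1)m}$. It is $\mathcal F_{(i+1)m}$-measurable. Define the independent events
$$
A_j=\{V\le j^{-2}\},\qquad B_j=\Big\{\frac1j\sum_{i=1}^j\ln S^{(i)}\le\frac{\gamma+\gamma'}2\Big\}.
$$
With $\beta=4b^2/(\gamma'-\gamma)^2$, Chebyshev's inequality gives
$$
Q(B_j)\le\beta/j,\qquad Q'(B_j)\ge1-\beta/j\quad\text{whenever }\mathbf E_{Q'}[\ln S]\le\gamma.\tag{4}
$$
Take $R$ and $\ell$ from (A2), let $K=\lceil4b/g(R)\rceil$, and set
$$
\tau_j=\begin{cases}\tau&\text{on }A_j^c,\\(j+1)m&\text{on }A_j\setminus B_j,\\(j+1)m+\ell Kj^2&\text{on }A_j\cap B_j.\end{cases}
$$
Since $A_j\in\mathcal F_3$, we have $\tau_j\in\mathcal T$. Also $Q'(\tau_j\ne\tau)\le j^{-2}$ for all $Q'\in\mathcal H_1$, and
$$
\mathbf E_Q[\tau_j-\tau]\le(j+1)m/j^2+\ell K\beta/j\to0.\tag{5}
$$

On $A_j\cap B_j$, multiply $S$ by the values of $R$ on the last $Kj^2$ blocks of length $\ell$. Elsewhere leave $S$ unchanged. The blocks are independent of each other and of $Y^{(j+1)m}$. Hence the result $S'$ lies in $\mathcal E(\tau_j)$, and
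$$
\mathbf E_{Q'}[\ln S']\ge\mathbf E_{Q'}[\ln S]+Kg(R)\,Q'(B_j)\qquad\text{for all }Q'\in\mathcal H_1.
$$
If $\mathbf E_{Q'}[\ln S]>\gamma$, the right side exceeds $\gamma$. Otherwise, by (4), it is at least $-b+2b>\gamma$ once $j\ge2\beta$. So $G(\tau_j)\ge\gamma$ for these $j$.

Now let $M$ be an e-process. Take $P$ from (A1), and let $\Lambda_n$ be the likelihood ratio of $Q$ against $P$ for the raw data $Y^n$. Then $\mathbf E_Q[M_{\tau_j}/\Lambda_{\tau_j}]\le\mathbf E_P[M_{\tau_j}]\le1$. Jensen's inequality, conditionally on $A_j$, gives
$$
\mathbf E_Q[\ln M_{\tau_j};A_j]\le\mathbf E_Q[\ln\Lambda_{\tau_j};A_j]+j^{-2}\ln j^2.
$$
Since $\tau_j=\tau$ outside $A_j$, Wald's identity and (5) give
$$
\mathbf E_Q[\ln\Lambda_{\tau_j};A_j]=\mathbf E_Q[\ln\Lambda_\tau;A_j]+\mathrm{KL}(Q\|P)\,\mathbf E_Q[\tau_j-\tau]\to0.
$$
Finally, $\mathbf E_Q[\ln M_{\tau_j};A_j^c]=\mathbf E_Q[\ln M_\tau;A_j^c]\to\mathbf E_Q[\ln M_\tau]$, by monotone convergence of the positive and negative parts. ∎

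*Proof of Theorem 3.* Statement (b) implies (a) because $G_Q\ge G$. Assume (a), and fix $Q$ and $\tau$. If $G_Q(\tau)=0$, then $G(\tau)=0$ and (b) is immediate. Otherwise let $0\le\gamma<G_Q(\tau)$. By Lemma 2,
$$
\mathbf E_Q[\ln M_\tau]\ge\limsup_j\mathbf E_Q[\ln M_{\tau_j}]\ge\limsup_j\phi(G(\tau_j))\ge\phi(\gamma).
$$
Let $\gamma\uparrow G_Q(\tau)$. ∎

Theorem 3 turns Theorem 4 into a problem of universal coding on an unbounded parameter set. We use two standard tools from that subject: mutual information for the lower bound (Clarke and Barron, 1994) and local prior mass for the upper bound (Barron, 1998). From now on $c$ and $C$ denote positive constants that may change from line to line. They never depend on $u,v,k,n$ or $\tau$. The first ingredient is proved in Appendix A.

**Lemma 6.** *In each of the four tests, with $d_k$ as in the table of Section 1, the following hold for all $\tau\in\mathcal T$, all integers $k\ge0$ and all $u,v\in[k,k+1]$.*

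*(R1) $c\,d_k\,\mathbf E_u[\tau]\le D_u(\tau)\le C\,d_k\,\mathbf E_u[\tau]$.*

*(R2) $\mathbf E_u[\ln(L_\tau^u/L_\tau^v)]\le C(u-v)^2\,\mathbf E_u[\tau]$.*

*Moreover, there are $\mathcal F_n$-measurable estimators $\hat u_n$ such that:*

*(R3) $\mathbf E_u[(\hat u_n-u)^2]\le C/n$ for all $u\ge0$ and $n\ge3$.*

Let $\bar{\mathbf E}_k=\int_k^{k+1}\mathbf E_u\,du$ and $\bar L^k=\int_k^{k+1}L^u\,du$. The quantity
$$
I_k(\tau)=\int_k^{k+1}D_u(\tau)\,du-\bar{\mathbf E}_k[\ln\bar L^k_\tau]\ge0
$$
is the mutual information between $\mathcal F_\tau$ and a parameter drawn uniformly from $[k,k+1]$. The next lemma is a Kraft inequality for arbitrary e-processes. It allows each interval $[k,k+1]$ to be examined at a different time.

**Lemma 7.** *In each of the four tests, for every e-process $M$ there are real numbers $a_k$ with $\sum_{k\ge0}e^{-a_k}\le C$ such that*
$$
\int_k^{k+1}\big(D_u(\tau)-\mathbf E_u[\ln M_\tau]\big)\,du\ge I_k(\tau)+a_k\tag{6}
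$$
*for all $k$ and all $\mathcal F_3$-measurable $\tau\in\mathcal T$. The constant $C$ does not depend on $M$.*

*Proof.* Put $Z=1+\sup_{n\ge3}\mathbf E_\circ[M_n\mid\mathcal F_3]$. For each $m$, the first maximiser over $3\le n\le m$ is $\mathcal F_3$-measurable and hence lies in $\mathcal T$. Monotone convergence therefore gives $\mathbf E_\circ[Z]\le2$. Define $a_k=\bar{\mathbf E}_k[\ln(\bar L_3^k/Z)]$. This is finite: it is at least $-\ln2$ by Jensen's inequality, and at most $\int_k^{k+1}D_u(3)\,du$.

For $\mathcal F_3$-measurable $\tau$ we have $\mathbf E_\circ[M_\tau\mid\mathcal F_3]\le Z$, so
$$
\bar{\mathbf E}_k\Big[\frac{M_\tau}{\bar L^k_\tau}\cdot\frac{\bar L^k_3}{Z}\Big]=\mathbf E_\circ\Big[\frac{M_\tau\bar L_3^k}{Z}\Big]\le\mathbf E_\circ[\bar L_3^k]=1.
$$
By Jensen's inequality, $\bar{\mathbf E}_k[\ln M_\tau]\le\bar{\mathbf E}_k[\ln\bar L_\tau^k]-a_k$, which is (6).

Another application of Jensen's inequality gives
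$$
\exp\big(-a_k-\bar{\mathbf E}_k|\hat u_3-k|\big)\le\bar{\mathbf E}_k\Big[\frac Z{\bar L_3^k}\,e^{-|\hat u_3-k|}\Big]=\mathbf E_\circ\big[Ze^{-|\hat u_3-k|}\big].
$$
By (R3), $\bar{\mathbf E}_k|\hat u_3-k|\le C$. Also $\sum_ke^{-|x-k|}\le4$ for every $x$. Summing over $k$ completes the proof. ∎

*Proof of Theorem 4.* Since $r$ is moderate, multiplying its argument by a fixed constant changes its value by a bounded amount. We first show that $r$ is attainable if and only if
$$
\sum_{k\ge0}w_k<\infty,\qquad\text{where }w_k=\sup_{n\ge3}\sqrt n\,e^{-r(nd_k)}.\tag{7}
$$

*Necessity.* Suppose that $M$ satisfies (3). The function $x-r(x)-C$ is continuous and increasing. So Theorem 3 and (R1) give
$$
D_u(n)-\mathbf E_u[\ln M_n]\le r(nd_k)+C\qquad\text{for }u\in[k,k+1],\ n\ge3.
$$
A uniform parameter on $[k,k+1]$ has differential entropy $0$. By (R3) and the maximum entropy property of the Gaussian, its conditional entropy given $\hat u_n$ is at most $\frac12\ln(2\pi eC/n)$. Hence $I_k(n)\ge\frac12\ln n-C$. Now (6) yields $\sqrt n\,e^{-r(nd_k)}\le Ce^{-a_k}$ for all $n\ge3$, and (7) follows.

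*Sufficiency.* Assume (7). Let $W$ have density $w_k/\sum_iw_i$ on $[k,k+1)$, and put $M=\int L^v\,W(dv)$. Fix $\tau\in\mathcal T$ and $u\in[k,k+1]$, and let $n=\lceil\mathbf E_u[\tau]\rceil$. Choose an interval $J\subseteq[k,k+1]$ of length $n^{-1/2}$ that contains $u$. By Jensen's inequality,
$$
\ln M_\tau\ge\ln W(J)+\frac1{|J|}\int_J\ln L^v_\tau\,dv.
$$
By (R2), the last term has $Q_u$-expectation at least $D_u(\tau)-C$. By the definition of $w_k$ and by (R1),
$$
\ln W(J)\ge-r(nd_k)-C\ge-r(D_u(\tau))-C.
$$
Thus $\mathbf E_u[\ln M_\tau]\ge D_u(\tau)-r(D_u(\tau))-C$, and Theorem 3 gives (3).

*The four tests.* Clearly $w_k\le d_k^{-1/2}s(d_k)$. For $x\ge d_k$, the integer $n=\lceil3x/d_k\rceil$ satisfies $n\ge3$ and $3x\le nd_k\le4x$. Hence also $w_k\ge c\,d_k^{-1/2}s(d_k)$. So (7) is equivalent to $\sum_kd_k^{-1/2}s(d_k)<\infty$.

The function $s$ is decreasing, and is either finite everywhere or infinite everywhere. For $d_k=e^{2k}$ the series therefore converges exactly when $s(1)<\infty$. For $d_k=(k+1)^2$ the series is $\sum_{m\ge1}s(m^2)/m$, which converges exactly when $\int_1^\infty s(y)\,dy/y$ does.

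For $d_k=k+1$ the series is $\sum_{m\ge1}m^{-1/2}s(m)$. This is at least $\sum_{m\ge1}e^{-r(m)}\ge\int_1^\infty e^{-r(y)}\,dy$. Conversely, $\sqrt x\,e^{-r(x)}\le C\int_x^{2x}y^{-1/2}e^{-r(y)}\,dy$. Consequently
$$
\sum_{m\ge1}m^{-1/2}s(m)\le C\int_1^\infty y^{-1/2}e^{-r(y)}\sum_{m\le y}m^{-1/2}\,dy\le2C\int_1^\infty e^{-r(y)}\,dy.\qquad∎
$$

## 3. Further Discussion and Future Work

**When the Likelihood Ratio is GROW.** The optimality of $L^+$ survives exactly when the stopping rule keeps the minimal effect size as its worst case.

**Proposition 8.** *In each of the four tests, $L^+$ is GROW at $\tau\in\mathcal T$ if and only if $h(u)=\mathbf E_u[\ln L^+_\tau]$ is minimised over $u\ge0$ at $u=0$.*

The proof is in Appendix A. In the z-test, (2) shows that the condition holds whenever $\mathbf E_u[\tau]$ increases with $u$. This covers designs that stop early only for futility, that is, when the running mean falls below a boundary. Example 1 and Theorem 5 stop early for efficacy instead.

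**Finite Alternatives.** In any of the four tests, restrict the alternative to $K$ values of $u$. Then
$$
\inf_M\sup_{\tau\in\mathcal T}\big(G(\tau)-g(M_\tau)\big)=\ln K.
$$
Indeed, by Theorem 3 the supremum equals $\sup_{u,\tau}(D_u(\tau)-\mathbf E_u[\ln M_\tau])$. The uniform mixture makes this at most $\ln K$. For any $M$, the average over $u$ of $D_u(n)-\mathbf E_u[\ln M_n]$ is at least the mutual information between $\mathcal F_n$ and a uniform $u$. That information tends to $\ln K$ by (R3) and Fano's inequality.

**Dependence on the Minimal Effect Size.** The constant in (3) depends on the hypotheses, and this cannot be avoided. Appendix C shows that in the z-test with small enough $\delta^+$, every e-process can be made to lose almost all of any prescribed amount of growth. So a sufficient statistic with MLR does not, by itself, yield any positive guarantee that depends on $G(\tau)$ alone.

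**Future Work.** We have not determined the best additive constant for the upper $\chi^2$-test. Our results also leave out linear regression with a fixed design, because the proof of Lemma 2 uses i.i.d. blocks. It would be interesting to know how the price depends on the growth of the covariates in that model.

## Appendix A. Remaining Proofs

*Proof of Lemma 6.* Let $\hat\sigma_n^2$ be the unbiased sample variance. The logarithm of $\chi^2_{n-1}/(n-1)$ has mean and variance $O(1/n)$, so
$$
\mathbf E\big[\ln^2(\hat\sigma_n/\sigma)\big]\le C/n.\tag{8}
$$

*The z-test.* By Wald's identity, the divergences in (R1) and (R2) equal $\frac12(\delta^++u)^2\,\mathbf E_u[\tau]$ and $\frac12(u-v)^2\,\mathbf E_u[\tau]$. For (R3) take $\hat u_n=\bar Y_n-\delta^+$.

*The $\chi^2$-tests.* Here $\mathcal F_n$ is generated by the Helmert residuals $\sqrt{(i-1)/i}\,(Y_i-\bar Y_{i-1})$ for $2\le i\le n$, which are i.i.d. $N(0,\sigma^2)$. Put $\psi(x)=\frac12(x-1-\ln x)$. By Wald's identity, the two divergences are
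$$
\psi\big(e^{\pm2u}\sigma_+^2/\sigma_0^2\big)\,\mathbf E_u[\tau-1]\qquad\text{and}\qquad\psi\big(e^{\pm2(u-v)}\big)\,\mathbf E_u[\tau-1].
$$
The sign is plus for the upper test and minus for the lower test. This gives (R1) and (R2). For (R3) take $\hat u_n=\pm\ln(\hat\sigma_n/\sigma_+)$ and use (8).

*The t-test, upper bounds.* A divergence on $\mathcal F_\tau$ is at most the divergence between the laws of the raw stopped data, for any choice of the two scales. Comparing $N(\delta,1)$ with $N(0,1+\delta^2)$ gives
$$
D_u(\tau)\le\tfrac12\ln(1+\delta^2)\,\mathbf E_u[\tau],
$$
which is the upper bound in (R1). Choosing both scales so that the means equal $1$ bounds the left side of (R2) by $\psi(e^{2(v-u)})\,\mathbf E_u[\tau]$, which proves (R2).

*The t-test, estimator.* Let $f(y)=\ln\max\{1,y/\delta^+\}$ and $\hat u_n=f(\bar Y_n/\hat\sigma_n)$. We may assume that $\sigma=1$. The function $f$ is $(1/\delta^+)$-Lipschitz, $f(\delta)=u$, and $|f(y/z)-f(y)|\le|\ln z|$ for $z>0$. Hence
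$$
|\hat u_n-u|\le|\ln\hat\sigma_n|+|\bar Y_n-\delta|/\delta^+,
$$
and (R3) follows from (8).

*The t-test, lower bound.* The variables
$$
R_i=2\Phi(\delta^+\operatorname{sgn}Y_i)\tag{9}
$$
are scale-invariant and i.i.d. They have mean at most $1$ under the null. They also satisfy $\mathbf E_u[\ln R_i]\ge\rho$, where $\rho>0$ is the divergence of Bernoulli$(\Phi(\delta^+))$ from Bernoulli$(1/2)$. Applying (1) to $\prod_{i\le\tau}R_i$ gives $D_u(\tau)\ge\rho\,\mathbf E_u[\tau]$. This proves the lower bound in (R1) on any bounded range of $\delta$.

Now let $\delta\ge5$. Call pair $i$ a success if
$$
|Y_{2i}-Y_{2i-1}|\le(2/\delta)\,|Y_{2i}+Y_{2i-1}|.
$$
Under $P_\circ$ the ratio of the difference to the sum is standard Cauchy, so a success has probability at most $2/\delta$. Under $Q_u$ the condition reads $|X_1|\le(2/\delta)|X_2+\sqrt2\delta|$ for standard normals $X_1,X_2$. It holds when $|X_1|\le2$ and $X_2\ge-2$, so a failure has probability at most $3\Phi(-2)<1/4$.

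Let $H$ count the successes among the first $\lfloor\tau/2\rfloor$ pairs, and let $J=\lceil\tau/2\rceil$. Both are $\mathcal F_\tau$-measurable, and $J$ is a bounded stopping time for the i.i.d. sequence of raw pairs. Under $P_\circ$, each factor $\delta^{\mathbf 1\{\text{success}\}}/3$ has mean at most $1$. The product of the first $J$ factors is at least $\delta^H3^{-J}$, so $\mathbf E_\circ[\delta^H3^{-J}]\le1$.

Since $\lfloor\tau/2\rfloor\ge J/2$, Wald's identity for the failures among the first $J$ pairs gives $\mathbf E_u[H]\ge\mathbf E_u[J]/4$. By (1),
$$
D_u(\tau)\ge\big(\tfrac14\ln\delta-\ln3\big)\,\mathbf E_u[J].
$$
As $J\ge\tau/2$, this proves the lower bound in (R1) for large $\delta$. ∎

*Proof of Proposition 8.* If $h$ is minimised at $0$, then $g(L^+_\tau)=D_0(\tau)\ge G(\tau)$, so $L^+$ is GROW at $\tau$.

Conversely, suppose that $h_*:=\inf h<h(0)$. By Proposition 1, $1/L^+$ is a test supermartingale under every $Q_u$, so $h_*\ge0$. The function $h$ is continuous, because the data are Gaussian and $|\ln L_\tau^+|$ is bounded by a polynomial in finitely many observations. (For the t-test it is bounded by a constant; see (10) below.) Choose $v,\eta>0$ with $h\ge h_*+\eta$ on $[0,v]$, and let
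$$
S=(1-\varepsilon)L^+_\tau+\varepsilon L^v_\tau\in\mathcal E(\tau).
$$
For $u\le v$ we have $\mathbf E_u[\ln S]\ge h_*+\eta+\ln(1-\varepsilon)$.

For $u\ge v$, Proposition 1 makes $L^+/L^v$ a $Q_u$-supermartingale. Optional stopping with Jensen's inequality, followed by the MLR property at time $3$, gives
$$
\mathbf E_u[\ln(L^v_\tau/L^+_\tau)]\ge\mathbf E_u[\ln(L^v_3/L^+_3)]\ge\mathbf E_v[\ln(L^v_3/L^+_3)]=:\kappa>0.
$$
By concavity of the logarithm, $\mathbf E_u[\ln S]\ge h_*+\varepsilon\kappa$ for these $u$. For small $\varepsilon>0$ we conclude that $g(S)>h_*=g(L^+_\tau)$. ∎

## Appendix B. Two-Stage t-Tests

*Proof of Theorem 5.* We use $\hat u_3$, $R_i$ and $\rho$ from the t-test part of Appendix A.

*Bounds on the likelihood ratio.* For standard normal data, the length $\|Y^n\|$ is a $\chi_n$ variable independent of $\mathcal F_n$. Conditioning the raw likelihood ratio on $\mathcal F_n$ gives
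$$
L^u_n=e^{-n\delta^2/2}\,\mathbf E_{\chi_n}\big[e^{\delta\xi_n\chi_n}\big],\qquad\xi_n=\frac{\sum_{i\le n}Y_i}{\|Y^n\|}\in[-\sqrt n,\sqrt n].\tag{10}
$$
Replacing $\xi_n$ by $\sqrt n$ yields two pointwise bounds:
$$
L_3^u\le\sqrt{2/\pi}\int_{\mathbb R}x^2e^{-(x-\sqrt3\delta)^2/2}\,dx=2+6\delta^2,\qquad
\ln L^u_n\le\frac n2\big(1+\ln(1+\delta^2)\big).\tag{11}
$$
For the second, put $\theta=\delta^2/(1+\delta^2)$, and use $\delta\sqrt n\,x\le n\delta^2/(2\theta)+\theta x^2/2$ together with $\mathbf E[e^{\theta\chi_n^2/2}]=(1-\theta)^{-n/2}$.

*The designs.* Write $\lambda_u=\sqrt3\,\delta^+e^u$, and set
$$
t_k=\frac{\lambda_k}{\sqrt{8\ln k}},\qquad N_k=\Big\lceil\frac{3e^2k}{\rho}\Big\rceil.
$$
Choose $k_0\ge4$ such that $t_k\ge1$, $\Phi(-\lambda_k/2)\le k^{-2}$ and $8e^{-2\sqrt k}\ln k\le1$ for all $k\ge k_0$.

Under effect size $\delta$, the statistic $T_3$ is distributed as $(X+\sqrt3\delta)/\sqrt{X'}$. Here $X$ is standard normal and $X'$ is an independent standard exponential. So the probability of reaching the second stage is
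$$
q(u):=Q_u(T_3<t_k)=\mathbf E\big[\exp\big(-(X+\lambda_u)_+^2/t_k^2\big)\big].
$$
Splitting according to whether $X<-\lambda_k/2$ gives
$$
q(u)\le2k^{-2}\qquad\text{for }u\ge k.\tag{12}
$$
For $0\le y\le k$, Jensen's inequality gives
$$
q(k-y)\ge\exp\big(-(1+\lambda_{k-y}^2)/t_k^2\big)\ge e^{-1}k^{-8e^{-2y}}.
$$
If $2\le y\le\sqrt k$, this yields $kq(k-y)\ge\sqrt k/e$, since $8e^{-4}<1/2$. If $\sqrt k\le y\le k$, it yields $kq(k-y)\ge k/e^2$. In both cases $kq(k-y)\ge y/e^2$. Therefore
$$
\rho N_k\,q(u)\ge3(k-u)_+-6\qquad\text{for all }u\ge0.\tag{13}
$$

*Proof of (i).* Let $P$ be any null law and let $x>0$. The representation of $T_3$ gives
$$
P(\hat u_3\ge x)=P(T_3\ge\lambda_x)\le\mathbf E[X_+^2]/\lambda_x^2\le Ce^{-2x}.
$$
Put $F=\exp\big(2k-3(k-\hat u_3)_+\big)=\exp\big(3\min\{\hat u_3,k\}-k\big)$. Since $\hat u_3\ge0$,
$$
\mathbf E_P[F]=e^{-k}\Big(1+\int_0^k3e^{3x}P(\hat u_3\ge x)\,dx\Big)\le C_1,
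$$
where $C_1$ depends only on $\delta^+$. Hence $S=C_1^{-1}F\prod_{i=4}^{\nu_k}R_i$ lies in $\mathcal E(\nu_k)$. By (R3) and (13), for all $u\ge0$,
$$
\mathbf E_u[\ln S]\ge2k-3(k-u)_+-C+\rho N_k\,q(u)\ge2k-C.
$$
So $G(\nu_k)\ge2k-C$. In the other direction, for $u\in[k,k+1]$, the bounds (11) and (12) give
$$
G(\nu_k)\le D_u(\nu_k)\le\ln(2+6\delta^2)+\frac{N_k+3}{k^2}\big(1+\ln(1+\delta^2)\big)\le2k+C.\tag{14}
$$

*Proof of (ii).* Applying (11) to $L^+$ gives
$$
\mathbf E_u[\ln L^+_{\nu_k}]\le\ln\big(2+6(\delta^+)^2\big)+C(N_k+3)\,q(u).
$$
For fixed $k$, we have $q(u)\to0$ as $u\to\infty$.

*Proof of (iii).* The time $\nu_k$ is $\mathcal F_3$-measurable. By Lemma 7, (14) and (i),
$$
g(M_{\nu_k})\le\int_k^{k+1}D_u(\nu_k)\,du-a_k\le G(\nu_k)+C-a_k.
$$
The claim follows from $\sum_ke^{-a_k}\le C$. ∎

## Appendix C. No Uniform Guarantee

The last result combines Lemma 2 with the difficulty of adapting to very small effects, a phenomenon that goes back to Farrell (1964). Dominating an e-process by its Snell envelope is a device from Ramdas et al. (2020).

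**Theorem 9.** *For all $\gamma,\varepsilon>0$ there is a $\delta_*>0$ with the following property. In the z-test with $0<\delta^+\le\delta_*$, every e-process $M$ has a stopping time $\tau\in\mathcal T$ with*
$$
G(\tau)\ge\gamma\qquad\text{and}\qquad g(M_\tau)\le\varepsilon.
$$

*Proof.* Put $x=\gamma+1$. Choose first $a>0$, and then integers $K,b\ge2$, so large that
$$
e^x\big(a^{-1/2}+aK^{-1/2}\big)+a\sqrt{e^{2x/b}-1}<\varepsilon.\tag{15}
$$
For $0\le j\le K$ let $n_j=3b^j$ and $\delta_j=\sqrt{2x/n_j}$. Set $\delta_*=\delta_K$. Then each $\delta_j$ belongs to the alternative, and its optimal growth at time $n_j$ is $x$.

Let $(Z_j)_{j\le K}$ be the Snell envelope of $(M_{n_j})_{j\le K}$ under $P_\circ$. It is a nonnegative supermartingale with $Z_j\ge M_{n_j}$ and $\mathbf E_\circ[Z_j]\le1$. The process $X_j=\min\{Z_j,a\}$ is also a supermartingale. With $\zeta_j=X_j-\mathbf E_\circ[X_j\mid\mathcal F_{n_{j-1}}]$, it follows that
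$$
\mathbf E_\circ[(a-X_j)^2]\ge\mathbf E_\circ[\zeta_j^2]+\mathbf E_\circ[(a-X_{j-1})^2].
$$
Summing over $j$ shows that $\mathbf E_\circ[\zeta_j^2]\le a^2/K$ for some $j\ge1$. Fix such a $j$. Since $\ln y\le y-1$ and $\ln^+y\le\sqrt y$,
$$
\ln M_{n_j}\le\ln X_j+\ln^+(Z_j/a)\le X_{j-1}-1+\zeta_j+\sqrt{Z_j/a}.\tag{16}
$$

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of effect size $\delta_j$ against $P_\circ$ at times $n_j$ and $n_{j-1}$. Then $\mathbf E_\circ[\Lambda^2]=e^{2x}$ and $\mathbf E_\circ[(\Lambda'-1)^2]=e^{2x/b}-1$. Because $\mathbf E_\circ[X_{j-1}]\le1$ and $0\le X_{j-1}\le a$,
$$
\mathbf E_\circ[\Lambda X_{j-1}]=\mathbf E_\circ[\Lambda'X_{j-1}]\le1+a\sqrt{e^{2x/b}-1}.
$$
Multiply (16) by $\Lambda$, take $P_\circ$-expectations, and apply the Cauchy–Schwarz inequality to the last two terms. By (15), the expectation of $\ln M_{n_j}$ under effect size $\delta_j$ is less than $\varepsilon$.

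Finally, apply Lemma 2 to this alternative, the time $n_j$ and the level $\gamma<x$. It gives a $\tau\in\mathcal T$ with $G(\tau)\ge\gamma$ and $g(M_\tau)\le\varepsilon$. ∎
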